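# Short Improving Circuit Walks from the Lowest Level in Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

In linear fractional programming one seeks the supremum of a ratio of affine functions, with positive denominator, over a polyhedron $R$ given by $m$ equations in nonnegative variables. Martos [8] solves the problem by moving along improving edges. For compact $R$, Wagner and Yuan [13] showed that this is equivalent to applying the simplex method to the linear problem of Charnes and Cooper [3].

On an unbounded region Martos's method may leave along a ray which misses the supremum. Cambini and Martein [2] repaired it. They start where the *level*, that is the value of the denominator, is least. They then visit only *optimal level solutions*, the points which maximize the numerator on their own level. Their path is that of a parametric linear program, and such paths can have exponentially many vertices [9].

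We ask whether this length can be avoided by a freer choice of directions. We keep the starting point of [2]. Every move must improve the ratio and must continue until a constraint stops it. Its direction, however, may be read from any simplex tableau, not only the current one. Such sequences of moves are the *circuit walks* of Borgwardt, Finhold and Hemmecke [1].

For a linear objective, after bounds depending on the data such as [4, 5], Natura [10] proved that $O(m^2\log m)$ monotone circuit steps suffice. The Charnes-Cooper transformation does not carry this theorem over to a ratio. It does not preserve circuit steps, and a walk for the transformed problem may pass through points which correspond to no point of $R$. The best published bound for a ratio that we know of, among those independent of the data, is the quasi-polynomial bound for compact $R$ which follows from Kalai [7].

We prove the following results. The region may be unbounded or degenerate, and the supremum is assumed to be attained. (Otherwise one unbounded move suffices, see Remark 2.2.)

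- From a vertex of least level, an improving circuit walk reaches an optimal solution in $O(m^9\log^5 2m)$ steps. The same holds from every basic optimal level solution whose level does not exceed that of an optimal vertex.
- From any vertex whose level is $\omega$ times the least level, $O(m^4(m\log 2m+\log\omega)^5)$ steps suffice.
- From any vertex whose level is at least that of an optimal vertex, the Charnes-Cooper problem has an improving circuit walk of $O(m^9\log^5 2m)$ steps to an optimal solution, and all its points correspond to points of $R$.

As in [10], these are existence results, and the construction uses an optimal solution. We borrow from [10] the ideas of trapping variables below a multiple of their optimal values and of extrapolating from an earlier point. Geometric progress through conformal decompositions is standard [5]. Resetting a parameter to the current ratio goes back to Isbell and Marlow [6], and its analysis by halving to Radzik [11]. The new difficulty is that the improving directions may be very short, or may overshoot without control. We deal with it by a penalty which grows according to the progress observed (Theorem 2.3).

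## § 2. Improving circuit walks

Consider the problem

$$P:\quad \sup f(x)=\frac{N(x)}{D(x)}=\frac{cx+c_0}{dx+d_0}\triangleq L,\qquad x\in R=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},$$

where $A$ has $m$ rows, $R\neq\emptyset$ and $D>0$ on $R$.

A *circuit* is a nonzero vector of $\ker A$ with minimal support. A *circuit step* leads from $x\in R$ to $x+\alpha g$, where $g$ is a circuit and $\alpha=\max\{\tau: x+\tau g\in R\}$ is positive and finite. A *circuit walk* is a sequence of circuit steps. It is *improving* if the objective increases strictly at each step.

We write $v=v^+-v^-$ for the positive and negative parts of a vector. We use the following theorem of Rockafellar [12]. If $A$ has $p$ columns, every $v\in\ker A$ has a *conformal decomposition* $v=\sum_k g^k$ into at most $p$ circuits, meaning that $v^+=\sum_k (g^k)^+$ and $v^-=\sum_k (g^k)^-$.

**Remark 2.1.** Edges may fail even when the supremum is attained. Maximize $(x_2-2)/(x_1+1)$ subject to

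$$x_1-2x_2\le1,\qquad -5x_1+2x_2\le0,\qquad -x_1+2x_2\le8,\qquad x_1,x_2\ge0.$$

The maximum is $1$, at $(2,5)$. At the vertex $(1,0)$ the only improving edge is a ray, on which $f$ tends to $1/2$. The circuit direction $(2,5)$ leads instead to $(13/4,45/8)$, where $f=29/34$. One more step reaches the optimum.

**Remark 2.2.** If $L$ is not attained, it is the limit of $f$ along a ray [2, Theorem 2.1]. Let $u\ge0$ be the direction of this ray. Either $du=0<cu$, or $du>0$ and $cu=L\,du$. Every nonnegative circuit $g$ satisfies $dg\ge0$, and also $cg\le L\,dg$ when $L$ is finite. Hence some circuit in a conformal decomposition of $u$ satisfies the same alternative as $u$. Along this circuit $f$ tends to $L$ from every feasible point, so only the attained case needs study.

We first work in a normalized setting, which will serve for both $P$ and its transform. Let $R$ have $p$ variables, let $x^0,z\in R$ and $\omega\ge1$, and let $G(x)=sx$ and $E(x)=ex+e_0$ satisfy

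$$s\ge0,\quad e\ge0,\quad e_0\ge0,\quad G(z)=0,\quad E(x^0)>0,\quad \sum_{i:\,x^0_i>z_i}e_ix^0_i\le\omega e_0. \tag{2.1}$$

The aim is to reach $G=0$ while decreasing $\varphi=G/E$ at every step.

The walk is divided into *phases*. A phase has a starting point $a$ with $G(a)>0$ and $E(a)>0$, a number $K\ge1$, and a partition $T\cup U$ of the indices such that

$$a_i\le Kz_i\ \ (i\in T),\qquad a_i>z_i\ \ (i\in U),\qquad \sum_{i\in U}e_ia_i\le Ke_0. \tag{2.2}$$

Its steps belong to the cone

$$\mathcal C=\{v\in\ker A:\ v_i\le0 \text{ for } i\in U,\ \ v_i=0\text{ for } i\in T\text{ with }z_i=0\}.$$

The phase *ends* as soon as $x_i\le z_i$ for some $i\in U$. The points reached before this happens are the *points of the phase*. At each of them $G>0$, because an index with $s_ia_i>0$ has $z_i=0$ and lies in $U$. Set

$$\delta=\frac{G(a)}{2K},\qquad \varepsilon=\frac{\delta}{4p},\qquad \psi(v)=\sum_{i\in T,\ z_i>0}\frac{v_i^+}{z_i}.$$

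For parameters $\lambda,\mu>0$ define

$$J(v)=-sv-\lambda\,ev^--\mu\,\psi(v).$$

The second term will guarantee improvement, and the third will limit the growth of the variables in $T$. The function $J$ is positively homogeneous and superadditive, and it is additive on conformal decompositions.

Call $v$ *admissible at* $x$ if $v\in\mathcal C$, $x_i+v_i\ge0$ for $i\in T$, and $s(x+v)\ge-\delta$. The point $x+v$ need not be feasible. Let $h(x)$ be the maximum of $J$ over the vectors admissible at $x$. This is the value of a linear program, and $0\le h(x)\le G(x)+\delta$.

A *sweep* from a point $u$ of the phase, with penalty $\mu>0$, fixes $\lambda=\varphi(u)$. It then repeats the following operation until $h\le\varepsilon$ at the current point or the phase ends. Take an admissible vector attaining $h$, decompose it conformally, and make a circuit step along the term with the largest value of $J$.

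**Theorem 2.1.** A sweep is well defined and has at most $\lceil p\ln(16pK)\rceil$ steps. Moreover:

i) Each step $w$ lies in $\mathcal C$ and has $J(w)>0$. It keeps $E$ positive and strictly decreases $G$ and $\varphi$.

ii) If the sweep leads from $u$ to $u'$ without ending the phase, then $h(u')\le\varepsilon$ and $J(u'-u)\ge0$. If also $h(u)>\varepsilon$, then $J(u'-u)\ge h(u)/p$.

*Proof:* Let $x$ be the current point, $v$ the chosen vector and $g$ the chosen circuit. Then $g\in\mathcal C$ and $J(g)\ge h(x)/p>0$. In particular $sg<0$, so the step length $\alpha$ is finite.

Conformity gives $x_i+g_i\ge0$ for $i\in T$, and $x_i>0$ for $i\in U$. Hence $\alpha>0$. If the step does not end the phase, it is stopped by a variable of $T$, and so $\alpha\ge1$.

Put $w=\alpha g$. By induction $0<\varphi(x)\le\lambda$, so $J(w)>0$ gives

$$0\le G(x+w)<G(x)-\varphi(x)\,ew^-\le\varphi(x)E(x+w).$$

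This proves i).

Suppose the phase has not ended. If $v'$ is admissible at $x+w$, then $w+v'$ is admissible at $x$. Therefore

$$h(x+w)\le h(x)-J(w)\le(1-1/p)\,h(x).$$

Since $h(u)\le G(a)+\delta\le 4K\delta=16pK\varepsilon$, the bound on the number of steps follows. Statement ii) follows from the stopping rule, superadditivity, and the inequality $J(w)\ge h(u)/p$ for the first step. ∎

The next theorem shows that a sweep has something to gain when its penalty is not too large. Put

$$C(x)=\sum_{i\in T}e_i\min\{x_i,\,z_i/2\}.$$

**Theorem 2.2.** If $x$ is a point of the phase and $\lambda=\varphi(x)$, then

$$h(x)\ge\delta+\lambda C(x)-2p\mu.$$

*Proof:* Extrapolate beyond $z$ by setting $y=z+(z-a)/(2K)$. Then $Ay=b$ and $sy=-\delta$. By (2.2),

$$z_i/2\le y_i\le 2z_i\quad(i\in T),\qquad -a_i/(2K)\le y_i<z_i<x_i\quad(i\in U).$$

Thus $v=y-x$ is admissible at $x$, and $\psi(v)\le2p$. Using (2.2) again,

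$$ev^-=\sum_{i\in T}e_i\big(x_i-\min\{x_i,y_i\}\big)+\sum_{i\in U}e_i(x_i-y_i)\le ex-C(x)+e_0/2\le E(x)-C(x).$$

Since $-sv=G(x)+\delta$ and $G(x)=\lambda E(x)$, the value $J(v)$ is at least the stated bound. ∎

The guaranteed gain $\delta$ may be exponentially small compared with $G$, so these two theorems alone give only an exponential bound. We therefore raise the penalty between sweeps.

Let $M$ be the least positive integer with $2^M\ge16p\,\omega\,(17pM)^p$, and let $Q=512p^2M$. Then

$$M=O(p\log 2p+\log\omega).$$

**Construction of the walk**

*Step 0:* Set $x=x^0$, $T=\{i:x^0_i\le z_i\}$ and $K=\omega$.

*Step 1 (new phase):* If $G(x)=0$, STOP. Otherwise begin a phase with $a=x$.

*Step 2 (new round):* Set $\Gamma=G(x)$, $\sigma=\mu=\delta/(8pM)$ and $r=1$.

*Step 3:* Set $\lambda=\varphi(x)$ and perform a sweep with penalty $\mu$. Let $x$ be the point reached.

- If the phase has ended, add to $T$ all $i$ with $x_i\le z_i$, multiply $K$ by $17pM$ and go to Step 1.
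- Otherwise, if $G(x)\le(1-1/Q)\Gamma$, go to Step 2.

*Step 4:* Let $r'=1-\varphi(x)/\lambda$. If $r'>r/2$, double $\sigma$. Then replace $r$ by $r'$ and $\mu$ by $\mu+\sigma$, and go to Step 3.

Condition (2.2) holds initially by (2.1). To see that it is preserved, note that each step $w$ of a phase satisfies $\psi(w)\,\delta/(8pM)<-sw$. The numbers $-sw$ add up to at most $G(a)=2K\delta$, so the numbers $\psi(w)$ add up to at most $16pMK$. Hence $x_i\le17pMKz_i$ for $i\in T$ when the phase ends. The variables of $U$ never increase, so the last condition in (2.2) persists.

Every completed phase enlarges $T$, and a phase begins only when $U\ne\emptyset$. There are therefore at most $p$ phases, and in each of them

$$16pK\le2^M. \tag{2.3}$$

**Theorem 2.3.** A round contains at most $M^2$ sweeps.

*Proof:* Number the sweeps of the round from $0$. Sweep $j$ starts at $u^j$ and has data $\lambda_j=\varphi(u^j)$, $\mu_j$, $\sigma_j$, $J_j$, $h_j$. Put

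$$v^j=u^{j+1}-u^j,\qquad r_j=1-\lambda_{j+1}/\lambda_j,\qquad r_{-1}=1,\qquad \mu_{-1}=0.$$

Then $\mu_j=\mu_{j-1}+\sigma_j$ and $0\le r_j\le1$. Call $j$ a *jump* if $r_j>r_{j-1}/2$. We have $\sigma_{j+1}=2\sigma_j$ at a jump, and $\sigma_{j+1}=\sigma_j$ otherwise.

Suppose that none of the sweeps $0,\dots,q-1$ ends the round or the phase. Then $G$ decreases by less than $\Gamma/Q$ over all of them together. We must show that $q<M^2$.

*A comparison with the preceding sweep.* Let $0\le j<k\le q$ and $V=u^k-u^j$. We claim that

$$J_j(v^j)+\sigma_j\psi(v^j)+\lambda_{k-1}\,e\Big(\sum_{l=j}^{k-1}(v^l)^+-V^+\Big)\le\varepsilon+(r_{j-1}+\dots+r_{k-2})\frac{\Gamma}{Q}. \tag{2.4}$$

For $j\ge1$ the vector $V$ is admissible at $u^j$, so $J_{j-1}(V)\le\varepsilon$ by Theorem 2.1. Multiply this by $\theta=\lambda_{k-1}/\lambda_{j-1}\le1$. Since $1-\theta\le r_{j-1}+\dots+r_{k-2}$ and $0\le-sV\le\Gamma/Q$, we obtain

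$$-sV-\lambda_{k-1}\,eV^--\mu_{j-1}\psi(V)\le\varepsilon+(r_{j-1}+\dots+r_{k-2})\frac{\Gamma}{Q}.$$

For $j=0$ the same inequality holds because $r_{-1}=1$. Now substitute

$$-sV=\sum_{l=j}^{k-1}\Big[J_l(v^l)+\lambda_l\,e(v^l)^-+\mu_l\psi(v^l)\Big].$$

Here $J_l(v^l)\ge0$, $\lambda_l\ge\lambda_{k-1}$ and $\mu_l\ge\mu_{j-1}$. Moreover $\psi(V)\le\sum_l\psi(v^l)$, and

$$\sum_l(v^l)^--V^-=\sum_l(v^l)^+-V^+\ge0.$$

These facts give (2.4).

*The induction.* We prove that, for $0\le k<q$,

$$\mu_k\le2M\sigma_k,\qquad \delta+\lambda_kC(u^k)\ge8pM\sigma_k. \tag{2.5}$$

First we record what (2.5) implies at an index $j$. Theorem 2.2 gives $h_j(u^j)\ge4pM\sigma_j\ge\delta/2>\varepsilon$. By Theorem 2.1,

$$J_j(v^j)\ge4M\sigma_j\ge2\varepsilon. \tag{2.6}$$

Then (2.4), with $k=j+1$, yields

$$2M\sigma_j\le\tfrac12J_j(v^j)+\sigma_j\psi(v^j)\le r_{j-1}\Gamma/Q. \tag{2.7}$$

Since $\Gamma\le G(a)=16pMK\sigma_0$ and $Q\ge8p$, it follows that

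$$1\le\sigma_j/\sigma_0\le Kr_{j-1}\le K. \tag{2.8}$$

Now assume (2.5) at all indices below $k$. Suppose $\sigma_j=\dots=\sigma_l$ with $j<l\le k$. None of $j,\dots,l-1$ is a jump, so $r_{l-2}\le2^{-(l-1-j)}$. By (2.8) at the index $l-1$, we get $l-1-j\le\log_2K$. By (2.3), each value therefore occurs at most $M$ times among $\sigma_0,\dots,\sigma_k$. Successive distinct values double, so $\mu_k\le2M\sigma_k$.

If no jump precedes $k$, the second inequality in (2.5) holds because $\delta=8pM\sigma_0$. Otherwise let $j<k$ be the last jump. Then $\sigma_k=2\sigma_j$, and it suffices to find $i\in T$ with

$$\lambda_ke_i\min\{u^k_i,\,z_i/2\}\ge16pM\sigma_j. \tag{2.9}$$

We will show that the jump was caused by a large increase of one variable, and that this increase has not been lost since.

As $r_{j-1}<2r_j$, inequalities (2.5) and (2.7) give

$$\psi(v^j)\le\frac{2r_j\Gamma}{Q\sigma_j},\qquad r_j\Gamma\ge MQ\sigma_j,\qquad J_j(v^j)+\mu_j\psi(v^j)\le\frac{4Mr_j\Gamma}{Q}. \tag{2.10}$$

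From $G(u^l)=\lambda_lE(u^l)$, for $l=j$ and $l=j+1$, we have the identity

$$r_jG(u^j)=-sv^j+\lambda_{j+1}\,ev^j=\big[J_j(v^j)+\mu_j\psi(v^j)\big]+r_j\lambda_j\,e(v^j)^-+\lambda_{j+1}\,e(v^j)^+.$$

Here $G(u^j)\ge(1-1/Q)\Gamma$ and $\lambda_j\,e(v^j)^-\le-sv^j\le\Gamma/Q$. Together with (2.10), this gives

$$\lambda_{j+1}\,e(v^j)^+\ge r_j\Gamma\Big(1-\frac{4M+2}{Q}\Big)\ge\frac{r_j\Gamma}{2}.$$

Choose $i$ with $\lambda_{j+1}e_iv^j_i\ge r_j\Gamma/(2p)$. Since $v^j\in\mathcal C$ and $v^j_i>0$, we have $i\in T$ and $z_i>0$.

There is no jump strictly between $j$ and $k$, so $r_l\le2^{j-l}r_j$ for $j\le l<k$. Consequently

$$\lambda_k\ge\lambda_{j+1}\prod_{l\ge1}(1-2^{-l})\ge\lambda_{j+1}/4,\qquad r_{j-1}+\dots+r_{k-2}\le4r_j.$$

In particular,

$$\lambda_ke_iv^j_i\ge r_j\Gamma/(8p). \tag{2.11}$$

Since $v^j_i/z_i\le\psi(v^j)$, inequalities (2.10) and (2.11) give

$$\lambda_ke_iz_i/2\ge Q\sigma_j/(32p)=16pM\sigma_j.$$

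Next apply (2.4) to $V=u^k-u^j$, keeping only coordinate $i$ in the last term on its left side. By (2.6) we have $J_j(v^j)\ge\varepsilon$. Also $V_i^+\le u^k_i$ and $\lambda_k\le\lambda_{k-1}$. Hence

$$\lambda_ke_i(v^j_i-u^k_i)\le4r_j\Gamma/Q.$$

With (2.11) and (2.10), this gives

$$\lambda_ke_iu^k_i\ge r_j\Gamma\Big(\frac1{8p}-\frac4Q\Big)\ge\frac{MQ\sigma_j}{16p}\ge16pM\sigma_j.$$

This proves (2.9), and so (2.5).

Finally, by (2.8) and (2.3), the numbers $\sigma_0,\dots,\sigma_{q-1}$ take at most $\log_2K+1<M$ values. Each value occurs at most $M$ times, so $q<M^2$. ∎

**Theorem 2.4.** Under (2.1), there is a circuit walk from $x^0$ to a point with $G=0$, having

$$O\big(p^4(p\log2p+\log\omega)^5\big)$$

steps, along which $E$ stays positive and both $G$ and $G/E$ decrease strictly.

*Proof:* We bound the number of rounds in a phase. After $QM$ rounds which do not end the phase, (2.3) gives $G\le e^{-M}G(a)\le\delta/(8p)$, where $e^{-M}$ denotes the exponential.

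The first sweep of the next round starts with $h\ge\delta/2$, by Theorem 2.2. If it did not end the phase, Theorem 2.1 would make it decrease $G$ by at least $\delta/(2p)$, which is impossible. So a phase has at most $QM+1$ rounds.

There are at most $p$ phases, at most $M^2$ sweeps per round, and at most $pM$ steps per sweep. The product is $O(p^4M^5)$. The other assertions are in Theorem 2.1. ∎

We now return to problem $P$.

**Theorem 2.5.** Suppose that $L$ is attained at $z$, and let $x^0\in R$. Let $p$ be the number of coordinates which are positive in at least one of $x^0$ and $z$, and put

$$\omega=D(x^0)\big/\min_{x\in R}D(x).$$

Then an improving circuit walk leads from $x^0$ to an optimal solution in $O(p^4(p\log2p+\log\omega)^5)$ steps. In particular, $O(m^9\log^5 2m)$ steps suffice from any vertex of least level.

*Proof:* The affine function $G=LD-N$ has minimum $0$ on $R$. By linear programming duality there are $s\ge0$ and $\pi$ with

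$$Ld-c=s+\pi A,\qquad Ld_0-c_0=-\pi b. \tag{2.12}$$

Thus $G(x)=sx$ on $R$, and $sz=0$. In the same way $D(x)=ex+e_0$ on $R$, with $e\ge0$ and $e_0=\min_RD>0$. Since $ex^0\le\omega e_0$, condition (2.1) holds with $E=D$.

Delete the columns in which both $x^0$ and $z$ vanish. A circuit step of the reduced system, extended by zeros, is a circuit step of $R$. Since $f=L-G/E$, Theorem 2.4 gives the walk.

When $L$ is attained, it is attained at a vertex. If $x^0$ and $z$ are vertices, then $p\le2m$, which gives the last assertion. ∎

## § 3. On the equivalence

The substitution $t=1/D(x)$, $y=tx$ of [3] turns $P$ into

$$P_L:\quad \sup\ (cy+c_0t),\qquad Ay-bt=0,\quad dy+d_0t=1,\quad y\ge0,\quad t\ge0.$$

The feasible points with $t>0$ correspond to the points of $R$, with the same objective value.

The equivalence theorems of [2] and [13] rest on the fact that this correspondence preserves edges. It does not preserve circuit steps. A step from $x$ in direction $g$ becomes a step in direction

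$$\big(D(x)\,g-(dg)\,x,\ -dg\big).$$

Take the first step in Remark 2.1, with slack variables added. Then $x=(1,0,0,5,9)$ and $g=(2,5,8,0,-8)$, and the new direction is proportional to $(1,5,8,-5,-17,-1)$. It has six nonzero entries, while a circuit of a system with four equations has at most five.

So $P$ and $P_L$ have different circuit walks. The next theorem shows that they complement each other: every basic optimal level solution has a short walk in at least one of the two problems, and its level tells us which to use.

**Theorem 3.1.** Suppose that $L$ is attained at a vertex $z$, and let $x^0$ be a vertex of $R$.

i) If $x^0$ is an optimal level solution and $D(x^0)\le D(z)$, then $P$ has an improving circuit walk from $x^0$ to an optimal solution with $O(m^9\log^5 2m)$ steps.

ii) If $D(x^0)\ge D(z)$, then $P_L$ has an improving circuit walk from the image of $x^0$ to an optimal solution with $O(m^9\log^5 2m)$ steps, along which $t>0$.

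*Proof:* We may assume that $x^0$ is not optimal. Let $G=LD-N$ as before.

i) By duality for the problem on the level of $x^0$, there is $\nu$ such that $x^0$ minimizes

$$E=\nu D-N=G+(\nu-L)D$$

over $R$. The inequality $E(x^0)\le E(z)$ reads

$$(\nu-L)\big(D(z)-D(x^0)\big)\ge G(x^0)>0.$$

Hence $\nu>L$, and $E>0$ on $R$. The ratio $-G/E=(f-L)/(\nu-f)$ is a strictly increasing function of $f$, and $x^0$ minimizes its denominator. Theorem 2.5 applies to this ratio with $\omega=1$.

ii) By (2.12), the identity $L-(cy+c_0t)=sy$ holds on the feasible region of $P_L$. Apply Theorem 2.4 to this region and to the images of $x^0$ and $z$, taking $sy$ as $G$ and the variable $t$ as $E$.

The only positive coefficient of $E$ is that of $t$. Its initial value $1/D(x^0)$ does not exceed its target value $1/D(z)$. The sum in (2.1) therefore vanishes, and (2.1) holds with $e_0=0$ and $\omega=1$. After deleting the columns that vanish at both points, $p\le2m+1$. Theorem 2.4 gives a walk along which $sy$ decreases strictly to $0$ and $t$ stays positive. ∎

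**Remark 3.1.** When the Cambini-Martein algorithm ends at an optimal vertex, part i) applies to every vertex it generates. At any stage, the rest of its path can be replaced by a polynomial number of improving circuit steps.

**Remark 3.2.** The pivot criterion of [2] ensures that $t$ does not vanish before the optimum is reached. Part ii) gives this property to circuit walks, whether or not $x^0$ is an optimal level solution. The same proof applies to any linear program with an optimal vertex $z$. Given a starting vertex $x^0$ and an index $i$ with $0<x^0_i\le z_i$, some improving circuit walk of polynomial length reaches an optimal solution without ever meeting $x_i=0$.

## 4. Concluding Remarks

When the supremum is attained, the starting vertex chosen in [2] has an improving circuit walk to an optimal solution whose length is bounded by a polynomial in the number of equations alone. No boundedness or nondegeneracy assumption is needed.

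The walk is built from a known optimal solution, so it is not a method for solving $P$. Its levels need not increase monotonically, and the degree of our bound is much higher than that of [10] for linear objectives. For an arbitrary starting vertex, Theorem 2.5 retains a polynomial dependence on $\log\omega$. We have not been able to remove this dependence for walks in $P$ itself.
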